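# The labelled primal monotonic build-up simplex algorithm for maximum flows takes Θ(nm²) pivots in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Illés and Molnár-Szipai proved that the primal monotonic build-up simplex algorithm (MBU SA), with a labelling rule for the entering arc, solves a maximum flow problem with $n$ nodes and $m$ arcs in at most $2nm^2$ pivots. This exceeds the bound of Goldfarb and Hao for the primal simplex method by a factor of order $m$.

We show that this factor cannot be removed by a better analysis. For $n\le m\le n^2$ we construct simple acyclic networks, each with a starting basis of the zero flow, on which the algorithm makes $\Omega(nm^2)$ pivots however ties are broken. The driving variables may be taken by least index or uniformly at random. A second family, also with a given starting basis, forces $\Omega(n^2m)$ pivots under every choice of the driving variables. This bound is tight for sparse networks, and for simple networks in which the starting tree of the sink is a single node.

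**Keywords:** maximum flow problem; pivot algorithm; MBU algorithm; lower bound

## 1. Introduction

Distance labels are the classical tool for proving that a maximum flow algorithm is strongly polynomial. Edmonds and Karp [5] and Dinic [3] used them to show that $O(nm)$ shortest augmenting paths suffice. Zadeh [11] constructed dense networks on which order $n^3$ augmentations occur, and later showed that this persists under tie-breaking variants of the method [13]. Galil [6] gave worst-case networks for several later algorithms.

Goldfarb and Hao [7, 8] carried the labelling technique over to the primal simplex method and obtained a bound of $nm$ pivots. Dual simplex variants with $O(nm)$ pivots are also known [2].

The MBU SA of Anstreicher and Terlaky [1] may visit bases that are neither primal nor dual feasible. It works in phases, each of which repairs one dual infeasible variable, called the driving variable. Illés and Molnár-Szipai gave strongly polynomial variants for finding a feasible flow [9] and a maximum flow [10]. The algorithm of [10] measures its labels from the driving arc and makes at most $2nm$ pivots per phase. If the starting basis has $K$ dual infeasible arcs, the total is at most $2Knm\le 2nm^2$.

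This estimate starts the label count afresh in every phase, although all phases work on the same network and the flow value never decreases. One might therefore expect an amortized analysis to remove much of the factor $K$. We prove that it cannot, in two senses.

- If the order of the driving arcs is fixed in advance, deterministically or at random, using only the bipartite graph that they form, then $\Omega(Knm)$ pivots can be forced in expectation for any $2\le K\le m$ (Theorem 1). Hence the worst case is $\Theta(nm^2)$, which is $\Theta(n^5)$ on dense simple networks.
- For $K\le n$ there is a network on which *every* execution makes $\Omega(Knm)$ pivots (Theorem 2). In terms of the number of arcs alone, the worst case is therefore $\Theta(m^3)$ however the driving arcs are chosen and the ties are broken.

Both results concern the entering rule of [10], and the starting basis is part of the instance. We know of no earlier lower bound for this algorithm.

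The article is organized as follows. Section 2 recalls the algorithm. Section 3 compares our construction with Zadeh's and defines its main component. Section 4 proves the lower bounds, and Section 5 lists the questions that remain.

## 2. Preliminaries

We consider a connected network with source $s$, sink $t$ and zero lower bounds. It is *simple* if any two nodes are joined by at most one arc. An uncapacitated return arc $(t,s)$ is added and is always basic. We disregard it when calling a network acyclic.

The other basic arcs form two trees, whose node sets $S\ni s$ and $Z\ni t$ partition the nodes. Every nonbasic arc is empty or saturated. A basic arc is *usable* in both directions. A nonbasic arc is usable forwards if it is empty, and backwards if it is saturated. A *pseudo-augmenting path* (PAP) is a simple path that traverses its arcs in usable directions [8].

An arc is *dual infeasible* if it is usable from a node $g\in S$ to a node $h\in Z$. Suppose such an arc $p^*$ is the driving arc. Its *cycle* consists of the tree path from $s$ to $g$, the arc $p^*$, the tree path from $h$ to $t$, and $(t,s)$. The *label* $d(v)$ of $v\in S$ is the length of a shortest PAP from $v$ to $g$ within $S$.

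Deleting an arc $q$ of the tree path from $s$ to $g$ splits $S$ into a part containing $s$ and a part containing $g$. A *candidate* for $q$ is a nonbasic arc usable from the first part to the second. Its end in the second part is its *target*. Labels, candidates and targets in $Z$ are defined by reversing all arcs and replacing $s,g$ by $t,h$. As in [10], labels are computed before the pivot, while $q$ is still basic.

**Algorithm 1** (primal MBU SA with labelling [10])

1. Start from a feasible basic solution.
2. If no arc is dual infeasible, stop. Otherwise choose a dual infeasible arc $p^*$ and begin a phase.
3. Among the arcs of the cycle whose residual capacity in the direction of the cycle is nonnegative, let $q$ have the smallest residual capacity $\delta$.
4. If $q\ne p^*$ and $q$ has a candidate, exchange $q$ for a candidate whose target has the smallest label, and go to step 3.
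5. Otherwise pivot with $p^*$ entering and $q$ leaving, and go to step 2. If $q=p^*$, this moves $p^*$ to its other bound.

The driving arc and the ties in steps 3 and 4 are left open. We call any way of making these choices an *implementation*. We use the following result of [10, Theorem 1 and its proof]: *a phase has at most $2nm$ pivots, and the number of phases is at most the number of initially dual infeasible arcs.*

The basic solutions within a phase may be infeasible, so it is easier to follow a feasible flow associated with them. Write $\mathbf x[\delta]$ for the result of sending $\delta$ units around the cycle, starting from the basic solution $\mathbf x$. The next statement is a reformulation of [10, Lemma 1].

**Lemma 1.** *Let $\mathbf x^i$ be the basic solution before the $i$th pivot of a phase, let $\delta_i$ be the value found in step 3, and put $\delta_0=0$. Then $\delta_i\ge\delta_{i-1}$, and $\mathbf x^i[\delta]$ is feasible for $\delta_{i-1}\le\delta\le\delta_i$. Moreover, $\mathbf x^i[\delta_i]$ equals $\mathbf x^{i+1}[\delta_i]$ if the phase continues, and $\mathbf x^{i+1}$ if it ends.*

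*Proof:* Suppose $\mathbf x^i[\delta_{i-1}]$ is feasible, as it is at the start of the algorithm. Every arc of the cycle then has residual capacity at least $\delta_{i-1}\ge0$ in $\mathbf x^i$, so step 3 excludes none of them. Hence $\delta_i$ is the largest $\delta$ for which $\mathbf x^i[\delta]$ is feasible, and the intermediate values are feasible by convexity.

In both final equalities, the two sides are circulations that agree outside the new tree, so they are equal. This carries the induction to the next pivot. ■

From now on, *flow* and *residual capacity* refer to the feasible flow of Lemma 1. A phase sends flow continuously around the cycle until an arc *blocks*, that is, has no residual capacity in the direction of the cycle. A blocking arc then leaves, and the pivot does not change the flow.

A pivot of step 4 inside $Z$ changes nothing inside $S$, and conversely. We may therefore study the two sides separately. *The tree path* will mean the one from $s$ to $g$.

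## 3. Comparison with the networks of Zadeh

The networks of [11] contain a bipartite graph of unit arcs, which is crossed in alternating directions by ever longer augmenting paths. We borrow this design. As long as distances only grow, it allows $O(n)$ crossings, and so cannot give more than order $nm$ steps.

Algorithm 1 can escape this limit because a new driving arc brings new labels. We build a version of Zadeh's network that the algorithm traverses slowly in both directions, with a backward run undoing a forward run. A change of driving arc will reverse the direction.

The idea of undoing the work done in a subnetwork comes from the exponential minimum cost flow examples of Zadeh [12] and of Disser and Skutella [4]. There the arc costs dictate the steps. Here all candidates have reduced cost zero, so the labels must dictate the steps, whichever way ties are broken.

An arc is *large* if its capacity exceeds the maximum flow value. Our networks are acyclic, so large arcs are never saturated.

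A *bundle* from $v$ to $w$ with $k$ *strands* of capacity $c$ consists of two new layers of $\lceil\sqrt k\rceil$ nodes each and the following arcs:

- large arcs from $v$ to all nodes of the first layer;
- large arcs from all nodes of the second layer to $w$;
- $k$ distinct arcs of capacity $c$ from the first layer to the second, which are the strands.

Fix an odd integer $\ell\ge3$ and an integer $\mu\ge1$, and put
$$F=\ell(\mu+1)-1,\qquad U=F+6 .$$
The *shuttle* $H$ has two *terminals* $X$ and $Y$. It contains four disjoint paths of large arcs. These are the two *lines*
$$X=X_0\to X_1\to\dots\to X_{10\ell},\qquad Y_{10\ell+10}\to\dots\to Y_1\to Y_0=Y,$$
and the two *rails*
$$a_{-4}\to a_{-3}\to\dots\to a_{13},\qquad b_{-4}\to b_{-3}\to\dots\to b_{13}.$$

The nodes $a_0$ and $b_0$ are the *hubs*. The *core* is a bundle from $a_0$ to $b_0$ with $\mu+2$ strands of capacity 1, and its *load* is the total flow on these strands. There are two *links*: $(a_{13},b_{-4})$ of capacity 2, and $(b_{13},Y_{10\ell+10})$ of capacity 1. Finally, there are two *rungs* for each $i=1,\dots,\ell$:

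| index $i$ | $X$-rung $i$ | $Y$-rung $i$ | capacity |
|---|---|---|---|
| $1$ or $\ell$ | $(X_{10i},a_{-4})$ | $(b_4,Y_{10i})$ | $\mu+3$ |
| odd, $1<i<\ell$ | $(X_{10i},a_{-3})$ | $(b_3,Y_{10i})$ | $\mu+1$ |
| even | $(X_{10i},b_{-3})$ | $(a_3,Y_{10i})$ | $\mu+1$ |

The rungs in the first row are *end rungs*, and the others are *inner rungs*. The shuttle is simple and acyclic. It has $L=O(\ell+\sqrt\mu)$ nodes and $O(\ell+\mu)$ arcs.

A basis of $H$ is *regular* if both links are saturated and the basic arcs are the four paths, a spanning tree of the core, one $X$-rung and one $Y$-rung. We distinguish three states. In each of them the basic arcs form a spanning tree of $H$.

- **Initial.** The flow is zero. The basic arcs are the large arcs, both links and $X$-rung $\ell$.
- **Low.** The basis is regular and the load is 1. The basic rungs are $X$-rung $\ell$ with flow 3 and $Y$-rung 1 with flow 2. All other rungs are empty.
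- **High.** The basis is regular and the load is $\mu+1$. The basic rungs are $X$-rung 1 with flow $\mu+1$ and $Y$-rung $\ell$ with flow $\mu$. All other rungs are saturated.

The last two states do not prescribe the tree inside the core or the distribution of the load. The total flow from $X$ to $Y$ in the three states is $0$, $3$ and $F+3$.

## 4. Proving the lower bounds

We first determine which arcs enter inside the shuttle ("selection lemma"). We then show that passing between the low and high states takes at least $\ell\mu$ pivots ("shuttle lemma"). Next we attach a source so that such a passage occurs whenever the flow is drawn from a different terminal ("switching lemma"). The two theorems differ in how the driving arcs cause these switches.

All arguments are inductions on the pivots. In particular, a hypothesis about a pivot may be verified under the assumption that the earlier pivots went as described.

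A *forward run* has *entrance* $X$ and *exit* $Y$, and a *backward run* has entrance $Y$ and exit $X$. During a run, $H$ lies in $S$, contains neither $s$ nor $g$, and meets other arcs only at its terminals. The tree path crosses it from the entrance to the exit.

The rungs on the line of the entrance are *in-rungs*, and the others are *out-rungs*. A nonbasic rung is *fresh* if it is empty in a forward run or saturated in a backward run. Otherwise it is *spent*. Let $d_H(v)$ be the length of a shortest PAP in $H$ from $v$ to the exit. A candidate in $H$ is *best* if its target minimizes $d_H$ among the candidates in $H$.

**Lemma 2** (Selection lemma). *Assume that during a run the basis of $H$ is regular and the load lies in $[1,\mu+1]$. Let out-rung $i$ be basic, the out-rungs of smaller index spent, and those of larger index fresh. Let $q$ be a blocking arc.*

*a) If $q$ is out-rung $i$ and $i<\ell$, then out-rung $i+1$ is the only best candidate.*

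*b) If $q$ is in the core, then every best candidate is in the core.*

*c) If $q$ is the basic in-rung and some fresh in-rung touches the rail of out-rung $i$, then every best candidate is such a rung. It is an inner rung whenever that rail has a fresh inner in-rung.*

*In each case a best candidate exists, and $d_H$ is smaller at its target than at the entrance.*

*Proof:* Deleting $q$ leaves the entrance line on the side of $s$ and the exit line on the side of $g$. Spent rungs are usable only towards the entrance line or away from the exit line. Thus every candidate in $H$ is a fresh rung, a core arc, or a link with target $a_{13}$ or $b_{13}$.

Let $\gamma$ be the end of out-rung $i$ on the exit line, and let $\omega\in\{3,4\}$ be the distance of its other end from the hub of its rail. Let $r(v)$ be the length of a shortest PAP in $H$ from $v$ to $\gamma$. The out-rungs of smaller index are spent, so a PAP in $H$ from a target or from the entrance can reach the exit only through $\gamma$. For these nodes $d_H=r+10i$, and it suffices to compare the values of $r$.

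The following facts are read off from the construction.

- The entrance has $r>10$, since the first rung on its line is ten arcs away.
- The line end of out-rung $i+1$ has $r=10$, and those of later out-rungs have $r>10$. Indeed, a PAP from such a node cannot leave the line before reaching $\gamma$, except at $Y_{10\ell+10}$, which is at least ten arcs away.
- The nodes $a_{13}$ and $b_{13}$ have $r\ge10$, since a PAP from either must go at least nine arcs back along its rail before meeting a rung.

Consider a PAP of length at most 9 from a rail node to $\gamma$. It uses no link, by the third fact. It uses no line arc, because rungs and links meet each line at nodes ten arcs apart. So it consists of rail and core arcs followed by out-rung $i$.

In-rungs and out-rungs are attached on opposite sides of the hubs. Hence the rail end of an in-rung on the rail of out-rung $i$ has $r=\omega+4$ for an inner rung and $r=\omega+5\le9$ for an end rung. The rail end of an in-rung on the other rail has $r\ge10$, because a route through the core needs at least $3+3+\omega+1$ arcs.

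In case a) the candidates in $H$ are the fresh out-rungs. In case c) they are the fresh in-rungs and possibly a link. Both statements follow from the values above.

In case b) the tree path crosses the core towards the rail of out-rung $i$. The load is strictly between $0$ and $\mu+2$, so some three-arc path crosses the core in this direction with positive residual capacity on every arc. One of its arcs leads from the side of $s$ to the side of $g$. That arc is not $q$, which blocks, so it is a candidate. Its target has $r\le 2+\omega+1$, whereas all candidates in $H$ outside the core have $r\ge\omega+4$.

In all three cases the best targets have $r\le10$, which proves the last assertion. ■

**Lemma 3** (Shuttle lemma). *Consider a forward run of $F+3$ units from the initial state, a forward run of $F$ units from the low state, or a backward run of $F$ units from the high state. Assume that whenever an arc of $H$ leaves the basis,*

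*(A1) $d(v)=d_H(v)+d(\mathrm{exit})$ for every node $v$ of $H$, and*

*(A2) the target of every candidate outside $H$ has label at least $d(\mathrm{entrance})$.*

*Then every arc of $H$ that leaves is replaced by an arc of $H$, and there are at least $\ell\mu$ such pivots. A forward run ends in the high state and a backward run ends in the low state.*

*Proof:* By (A1) and (A2), the algorithm takes a best candidate whenever $d_H$ is smaller at its target than at the entrance.

Suppose first that $H$ is in the initial state. After one unit the link of capacity 1 blocks. The candidates in $H$ are the $Y$-rungs. Every PAP in $H$ to $Y$ from their targets or from $X$ passes through $Y_{10}$, so $Y$-rung 1 enters.

After the second unit the other link blocks. The candidates in $H$ are the strands of the core, the even $X$-rungs and the even $Y$-rungs. Their targets have $d_H=16$, $d_H=18$ and $d_H\ge20$ respectively, while $d_H(X)>20$. So a strand enters, and the third unit brings $H$ to the low state.

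It remains to treat the runs of $F$ units. Call the $a$-rail *first* and the $b$-rail *second* in a forward run, and exchange these names in a backward run. Both runs then start from the same description:

- Odd in-rungs and even out-rungs touch the first rail. The other rungs touch the second.
- In-rung $\ell$ and out-rung 1 are basic, with residual capacities $\mu$ and $\mu+1$. All other rungs are fresh.
- Sending $\mu$ units from the first hub to the second moves the load from one end of $[1,\mu+1]$ to the other.

By flow conservation, every line or rail arc carries at least the flow of $X$-rung $\ell$ or that of one of the links. These three flows stay positive in the process below, so line and rail arcs never block.

We divide the run into stages $i=1,\dots,\ell$. At the start of stage $i$, out-rung $i$ is basic and the basic in-rung touches the other rail. For $i<\ell$ their residual capacities are $\mu+1$ and $\mu$ respectively.

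The next $\mu$ units cross the core. The direction of crossing alternates between stages, so the load stays in $[1,\mu+1]$. By Lemma 2b, every core arc that leaves is replaced by a core arc, and the basis stays regular. This also covers a core arc that blocks at the same moment as a rung.

If $i<\ell$, the in-rung now blocks. By Lemma 2c it is replaced by a fresh in-rung on the rail of out-rung $i$. Such a rung exists: each rail starts with $(\ell-1)/2$ fresh in-rungs, and stages $1,\dots,\ell-1$ ask for the second and first rails alternately. The only fresh end rung among them is in-rung 1, on the first rail. It is therefore taken last, in stage $\ell-1$.

One more unit now runs along a single rail. Then out-rung $i$ blocks, and out-rung $i+1$ enters by Lemma 2a. The new in-rung has carried one unit and the new out-rung none, so stage $i+1$ starts as described.

In stage $\ell$ the basic rungs are in-rung 1 and out-rung $\ell$, with residual capacities $\mu+2$ and $\mu+3$. Neither blocks during the $\mu$ units of this stage. At its end, $(\ell-1)(\mu+1)+\mu=F$ units have been sent. The flows on the two basic rungs have changed by $\mu+1$ and $\mu$, and all other rungs are spent. As $\ell$ is odd, the load is at the opposite end of its interval. This is the high state after a forward run and the low state after a backward run.

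While the tree path crosses the core it contains a strand of capacity 1. So at most one unit is sent between pivots, and each stage has at least $\mu-1$ core pivots. Together with the rung pivots this gives at least $\ell(\mu-1)+2(\ell-1)\ge\ell\mu$ pivots. ■

We now attach the source. For an integer $J\ge1$, let $M$ be obtained from $H$ by adding nodes $s$, $X'$, $Y'$ and

- two new *supply paths* of $L$ large arcs each, from $X'$ to $X$ and from $Y'$ to $Y$;
- arcs $(s,X')$ and $(s,Y')$ of capacity $F+3$;
- bundles from $s$ to $X'$ and from $s$ to $Y'$, each with $J$ strands of capacity $U$.

The two direct arcs and the $2J$ strands are the *supply arcs*. Each of them *feeds* the terminal to which its supply path leads. In the initial state of $M$ the flow is zero, $H$ is in its initial state, and the other basic arcs are the new large arcs and $(s,X')$. The network $M$ has $O(\ell+\sqrt\mu+\sqrt J)$ nodes and $O(\ell+\mu+J)$ arcs.

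When $M$ is part of a larger network, let $\hat d(v)$ be the length of a shortest PAP within $S$ from $v$ to $g$ that uses no arc of $M$, or $\infty$ if there is none. If $P$ is a terminal, $\bar P$ denotes the other one.

**Lemma 4** (Switching lemma). *Assume that $M$ lies in $S$, does not contain $g$, meets other arcs only at $X$ and $Y$, and starts in its initial state. Let flow be sent in at most $J$ periods of $U$ units, the tree path leaving $M$ at the terminal $P_j$ during period $j$. Put $P_0=X$.*

*Assume that the following holds whenever an arc of $M$ leaves and at most $F+3$ units of the current period $j$ have been sent:*

*(B) $\hat d(v)\ge\hat d(P_j)+L$ for $v=\bar P_j$ and for the target $v$ of every candidate outside $M$.*

*Then arcs of $M$ leave only at such moments, and they are replaced by arcs of $M$. Every period with $P_j\ne P_{j-1}$ contains at least $\ell\mu$ of these pivots.*

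*Proof:* We first examine the labels at a pivot where (B) holds. Write $P=P_j$, and let $d_M(v,w)$ denote PAP distance within $M$.

A PAP from a node $v$ of $M$ to $g$ cannot leave $M$ and later use an arc of $M$, since both terminals would then be used up. Therefore
$$d(v)=\min\{d_M(v,P)+\hat d(P),\ d_M(v,\bar P)+\hat d(\bar P)\}.$$
The basic arcs span $H$, so distances within $H$ are below $L$. By (B) the first term is the smaller one. Since the terminals are not adjacent, we obtain
$$d(v)=d_M(v,P)+d(P),\qquad d(P)=\hat d(P),\qquad d(P)+2\le d(\bar P)<d(P)+L. \tag{1}$$

For a node of $H$, a detour through the supply paths has at least $2L$ arcs. Hence (1) gives (A1) with exit $P$.

The target of a supply arc has label at least $d(P)+L$. A shortest PAP from the target of a candidate outside $M$ either avoids the arcs of $M$, and then has length at least $d(P)+L$ by (B), or visits both terminals. In all these cases the label is at least $d(\bar P)$, which is (A2).

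Suppose next that the basic supply arc leaves. The candidates are the empty nonbasic supply arcs. By (1), the label of the target is

- $d(P)+L$ for a direct arc feeding $P$;
- $d(P)+L+1$ for a strand feeding $P$;
- at least $d(P)+L+2$ for an arc feeding $\bar P$.

In the last case, a PAP either follows the supply path to $\bar P$ or needs at least two arcs to reach the other supply path. So the entering arc feeds $P$, and it is the direct arc if that is a candidate.

We claim that each period uses one new supply arc, so that the strands do not run out, and that period $j$ starts as follows.

| history | basic supply arc feeds | its residual capacity | state of $H$ |
|---|---|---|---|
| $P_0=\dots=P_{j-1}=X$ | $X$ | $F+3$ | initial |
| $P_{j-1}=Y$ | $Y$ | $F$ | high |
| otherwise | $X$ | $F$ | low |

The arc $(s,Y')$ is still unused exactly in the first row. The claim holds for $j=1$.

The large arcs of $M$ outside $H$ are only traversed forwards and never block. If $P_j=P_{j-1}$, the tree path uses no arc of $H$, and the supply arc is the first arc of $M$ to block. If $P_j\ne P_{j-1}$, the tree path crosses $H$, and the residual capacity in the table is exactly the amount of flow in the corresponding run of Lemma 3. That run takes place and costs at least $\ell\mu$ pivots. Core pivots tied with the supply arc at its end do not change the state of $H$.

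In both cases the supply arc is then replaced by one feeding $P_j$, and the rest of the period avoids the arcs of $H$. In the first row, three units of the period remain. They leave residual capacity $U-3=F+3$ on a strand if $P_j=X$, and $F$ on $(s,Y')$ if $P_j=Y$. In the other rows, six units remain and leave $U-6=F$ on a strand. No further arc of $M$ blocks, and the claim holds for $j+1$. ■

We can now state the main results. Call a network with a starting basis an *$(n,m)$-instance* if it is simple and acyclic, has $O(n)$ nodes and $O(m)$ arcs, has integer capacities of size $O(nm^2)$, and its starting flow is zero. The implied constants are absolute.

**Theorem 1.** *Let $n\le m\le n^2$ and $2\le K\le m$. Let $B$ be a simple bipartite graph with $K$ arcs, directed from a set of at most $n$ tails to a set of at most $n$ heads. Let $\Pi$ be any probability distribution on the orderings of its arcs.*

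*There is an $(n,m)$-instance whose dual infeasible arcs are those of $B$, and on which Algorithm 1 makes at least $(K-1)nm$ pivots in expectation if the order of the driving arcs is drawn from $\Pi$. This holds however ties are broken.*

*Proof:* Take $\ell=2n+1$, $\mu=m$ and $J=K$. Let $M^*$ be a copy of $M$ with all arcs reversed, and let $t$ be its copy of $s$. Take the disjoint union of $M$, $B$ and $M^*$, and give the arcs of $B$ capacity $U$.

Colour every node of $B$ with $X$ or $Y$. For each tail $g$, add a large arc to $g$ from the terminal of $M$ given by its colour. For each head $h$, add a large arc from $h$ to the corresponding terminal of $M^*$. These arcs are basic, and $M$ and $M^*$ start in their initial states. Capacity $KU+1$ suffices for the large arcs. This is an $(n,m)$-instance, and the arcs between $S$ and $Z$ are exactly those of $B$.

Let $(g,h)$ be the driving arc and $P$ the colour of $g$. The tree path leaves $M$ at $P$, and we have $\hat d(P)=1$ and $\hat d(\bar P)=\infty$. There are no nonbasic arcs inside $S$ other than those of $M$. So (B) holds, and by symmetry its mirror image holds for $M^*$.

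By Lemma 4, every arc that leaves on either side has a candidate. The phase therefore ends when $(g,h)$ is saturated, after $U$ units, and $S$ and $Z$ do not change. Thus there are $K$ phases, each of which is one period for $M$ and one for $M^*$. A phase costs at least $\ell\mu\ge2nm$ pivots if the colour of its tail or of its head differs from that in the preceding phase.

Now choose the colours independently and uniformly. Two distinct arcs of $B$ differ in their tails or in their heads. So in any fixed ordering, each consecutive pair shows a colour change with probability at least $1/2$. By averaging, some colouring has at least $(K-1)/2$ such pairs in expectation over $\Pi$. This colouring gives the instance. ■

On these instances a rule that inspects the network could group the driving arcs by colour. In the next construction the driving arcs are indistinguishable, and each of them causes the switches by itself.

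**Theorem 2.** *Let $n\le m\le n^2$ and $1\le K\le n$. There is an $(n,m)$-instance with $Z=\{t\}$ and $K$ dual infeasible arcs on which every execution of Algorithm 1 makes at least $Knm$ pivots.*

*Proof:* Take $M$ with $\ell=2n+1$, $\mu=m$ and $J=2K$, and raise the capacity of $(s,X')$ by one. Put $D=L+2$ and add

- a path $c_0\to c_1\to\dots\to c_{2D}$ of large arcs;
- an *$X$-outlet*, which is a bundle from $X$ to $c_0$, and a *$Y$-outlet*, which is a bundle from $Y$ to $c_D$, each with $K$ strands of capacity $U$;
- the sink $t$ and nodes $g_1,\dots,g_K$, each $g_k$ having an arc $(c_0,g_k)$ of capacity $U-1$, a large arc $(c_{2D},g_k)$, and an arc $(g_k,t)$ of capacity $2U$.

Raise the capacity of one strand of the $X$-outlet to $U+1$. Outside $M$, the basic arcs are this strand, the path, the large arcs of the outlets, and the arcs $(c_0,g_k)$. Capacity $2KU+1$ suffices for the large arcs. This is an $(n,m)$-instance with $Z=\{t\}$, and its dual infeasible arcs are the arcs $(g_k,t)$.

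Let $(g,t)$ be the driving arc of phase $j$, and let $\tau$ be the amount sent so far in this phase. We claim that the pivots with leaving arc outside $M$ are exactly the following.

| $\tau$ | leaving arc | entering arc |
|---|---|---|
| $1$ (only if $j\ge2$) | strand of the $Y$-outlet | strand of the $X$-outlet |
| $U-1$ | $(c_0,g)$ | $(c_{2D},g)$ |
| $U+1$ | strand of the $X$-outlet | strand of the $Y$-outlet |
| $2U$ | $(g,t)$ | $(g,t)$, moving to its upper bound |

The first unit of the first phase uses up the two extra units of capacity and does not affect $H$. Lemma 4 is applied from then on. Period $2j-1$ runs from $\tau=1$ to $\tau=U+1$ and has terminal $X$. Period $2j$ consists of the next $U$ units and has terminal $Y$. The last period lacks its final unit, which is immaterial.

Since $F+3=U-3$, condition (B) is needed only for $1\le\tau\le U-2$ and for $U+1\le\tau\le 2U-2$. When an arc of $M$ leaves, the only possible candidates outside $M$ are strands of the outlet not in use. Their targets lie in its second layer. A PAP from the terminal of that outlet which avoids the arcs of $M$ also passes through this layer. So it suffices to check (B) on the second layer of the outlet not in use.

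*Before the pivot at $\tau=U-1$.* The arc $(c_0,g)$ is basic. If $j\ge2$, the basic strand of the $Y$-outlet has one unit of residual capacity left from the previous phase, and it blocks at $\tau=1$. The candidates are the unused strands of both outlets. Their targets have label 2 in the $X$-outlet and larger labels in the $Y$-outlet, so a strand of the $X$-outlet enters.

For $1\le\tau\le U-2$ we have $\hat d(X)\le4$. A PAP from the second layer of the $Y$-outlet that avoids the arcs of $M$ passes through $c_D$ and then traverses one half of the path. Its length is at least $D+2=L+4$, so (B) holds.

At $\tau=U-1$ the arc $(c_0,g)$ blocks, and $(c_{2D},g)$ is the only candidate.

*After that pivot.* Let $Q$ consist of $c_{D+1},\dots,c_{2D}$, the node $g$, and the tails of the earlier driving arcs. The arcs from $c_0$ into $Q$ are saturated and nonbasic. The arcs from $c_{2D}$ to the remaining nodes $g_k$ are empty and nonbasic. Hence, within $S$, the only arc usable into $Q$ is $(c_D,c_{D+1})$.

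At $\tau=U+1$ the basic strand of the $X$-outlet blocks. The candidates are again the unused strands of both outlets. Their targets can reach $g$ only through $c_D$, and only those in the $Y$-outlet are adjacent to $c_D$. So a strand of the $Y$-outlet enters.

From then on $\hat d(Y)\le D+4=L+6$. A PAP from the second layer of the $X$-outlet that avoids the arcs of $M$ must traverse the whole path from $c_0$ to $c_{2D}$. Its length is at least $2D+2=2L+6$, so (B) holds again.

At $\tau=2U$ the driving arc blocks. The basic strand of the $Y$-outlet has then carried $U-1$ units, as required for the next phase.

It remains to check that no large arc outside $M$ blocks. The only ones ever traversed backwards are those from $c_0$ to $c_D$, during the first unit of a phase $j\ge2$. Their flow rises by two in every phase, between $\tau=U-1$ and $\tau=U+1$. They therefore start phase $j\ge2$ with flow $j$ and do not block. This proves the claim.

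The terminals of the $2K$ periods are $X,Y,\dots,X,Y$. By Lemma 4 there are at least $(2K-1)\ell\mu\ge Knm$ pivots. ■

**Corollary 1.** *Let $n$ be sufficiently large and $n\le m\le n^2$. Consider the worst-case number of pivots of Algorithm 1 over simple networks with at most $n$ nodes and $m$ arcs, and over their feasible starting bases.*

*a) It is $\Theta(nm^2)$ if the driving arc is chosen by least index. The same holds in expectation if it is chosen uniformly at random.*

*b) If only starting bases with $Z=\{t\}$ are allowed, it is $\Theta(n^2m)$ for every implementation.*

*c) If $m=O(n)$, it is $\Theta(nm^2)=\Theta(m^3)$ for every implementation.*

*Proof:* For a sufficiently large constant $C$, apply the theorems with $n'=\lfloor n/C\rfloor$ and $m'=\min\{\lfloor m/C\rfloor,n'^2\}$. Theorem 1 with $K=m'$ gives the lower bound in a). Theorem 2 with $K=n'$ gives those in b) and c).

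The upper bounds follow from the result of [10] quoted in Section 2. For b), note that a simple network has fewer than $n$ arcs at $t$, so there are fewer than $n$ phases. ■

## 5. Conclusions and further directions

The bound $2nm^2$ of [10] is optimal up to a constant factor: order $m$ phases can each take order $nm$ pivots. In the worst case, Algorithm 1 thus exceeds the Goldfarb–Hao pivot bound by a factor of order $m$. A factor of order $n$ remains under every choice of driving arcs and every tie-breaking.

For dense networks and arbitrary starting bases, we have not determined the best that an adaptive choice of driving arcs can achieve. It lies between $\Omega(n^2m)$ and $O(nm^2)$. Our instances also prescribe the starting tree, and it would be interesting to know how much can be gained by choosing that tree together with the driving arcs.
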